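# A Square-Root Law for Multi-Objective Submodular Maximization with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective submodular maximization (MOSM) asks for $k$ elements that maximize the minimum of $d$ monotone submodular functions. The differentially private algorithm DP-MultiGreedy of Hou et al. applies whenever $d\le k$, with an approximation factor of about $1/d$. We ask what the best factor is in this range, and in particular how it vanishes as $d$ approaches $k$. We give a polynomial-time $\varepsilon$-differentially private algorithm with factor $\Omega(\sqrt{(k-d+1)/k})$ for all $d\le k$. For every fixed $\sigma>0$, we show that beating $O(\sqrt\sigma)$ on instances with $d\le(1-\sigma)k$ is NP-hard, even for additive objectives and without privacy. The optimal factor is therefore $\Theta(\sqrt\sigma)$, and no constant factor is possible at $d=k$ unless P = NP. To our knowledge, both bounds are also new for non-private MOSM.

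## 1 Introduction

Monotone submodular functions model utilities with diminishing returns, such as coverage and facility location. A single such function can be maximized within a factor of $1-1/e$ under a cardinality constraint [3].

When a solution must serve several communities, each community has its own function $f_i$, and the goal is to maximize $F(S)=\min_{i\in[d]}f_i(S)$ over sets of at most $k$ elements. The difficulty of this problem depends on how $d$ compares with $k$. A factor close to $1-1/e$ is attainable when $k$ is much larger than $d\log d$ [5, 6, 7]. When $d$ may exceed $k$, a reduction from Hitting Set rules out every positive factor [2].

Hou et al. [1] recently studied MOSM under differential privacy (DP), which is needed when the functions are computed from personal data. Their algorithm DP-MultiGreedy reserves $\lfloor k/d\rfloor$ elements for each objective. It applies exactly when $d\le k$ and has factor $1-e^{-\lfloor k/d\rfloor/k}\le 1/d$. Their experiments reach the boundary $d=k$, where its solutions become visibly worse.

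This boundary region lies outside both earlier theories. The near-optimal algorithms need many elements per objective, while Hitting Set is trivial for $d\le k$. We therefore ask: *what is the best approximation factor when there is barely more than one element per objective, and can it be attained privately?*

Our contributions are as follows, where $n$ is the size of the ground set and $OPT$ is an optimal solution.

- We give an $\varepsilon$-DP polynomial-time algorithm, DP-MultiSweep. For all $d\le k$ and objectives of sensitivity $\Delta$, it returns at most $k$ elements satisfying
$$F(S)\ \ge\ \frac1{1000}\sqrt{\frac{k-d+1}{k}}\;F(OPT)-O\!\Big(\frac{k^2\Delta}{\varepsilon}\log\frac n\eta\Big)$$
with probability at least $1-\eta$ (Theorem 1). The factor is a constant at $d=0.99k$ and is $\Omega(1/\sqrt k)$ at $d=k$. In both cases the best factor we know of in the literature, private or not, is $\Theta(1/k)$. The additive term matches that of [1] when $d=\Theta(k)$.

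- We prove that, for every fixed $\sigma\in(0,1/16]$, the factor $4\sqrt\sigma$ is NP-hard to achieve on instances with $d\le(1-\sigma)k$ (Theorem 2). The square root is thus the true rate of decay, and privacy changes the optimal factor by at most a constant.

The results are theoretical, and we have not optimized the constants.

## 2 Related Work

**Multi-Objective Submodular Maximization:** Krause et al. [2] proved inapproximability and gave a bicriteria algorithm based on truncating the objectives. Further bicriteria results appear in [8, 9]. Chekuri et al. [5] obtained the factor $1-1/e-\alpha$ for constant $d$. Udwani [6] extended this to $d=o(k/\log^3k)$ and noted that a transition to inapproximability must occur around $d=\Omega(k)$. Spaeh and Miyauchi [7] weakened the condition to $k=\Omega(d\log d/\alpha^3)$. Our results locate the transition and determine its shape.

**Differentially Private Submodular Optimization:** Gupta et al. [10] privatized the greedy algorithm for decomposable functions. Mitrovic et al. [11] treated general low-sensitivity functions, with additive error $O(k^2\Delta\log n/\varepsilon)$ under pure DP, and Zadicario and Milo [12] handled knapsack constraints. These works consider one objective. Besides DP-MultiGreedy, Hou et al. [1] give a private bicriteria algorithm, which exceeds the cardinality constraint by a logarithmic factor. Our additive term has the same order as that of [11]. For $d=o(k)$ it is larger than the one stated in [1].

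**Origins of the Techniques:** Our soft minimum is a scalar form of the lower barrier of Batson et al. [15], in the regularized version of Allen-Zhu et al. [16]. Separating heavy from light elements is standard in max-min allocation [17]. The sweep adapts the locally greedy algorithm of Fisher et al. [4] to a truncated sum as in [2]. The hashing gadget in our reduction is related to Feige's partition systems [18].

## 3 Preliminaries

**Multi-Objective Submodular Maximization:** Let $V$ be a ground set of $n$ elements, and let $1\le d\le k\le n$. A dataset $D$ of $m$ tuples determines monotone submodular functions $f_1,\dots,f_d:2^V\to\mathbb R_{\ge0}$ with $f_i(\emptyset)=0$, accessed by value queries. The set $OPT$ maximizes $F(S)=\min_if_i(S)$ over $|S|\le k$. For any set function $g$, we write $g(v)=g(\{v\})$ and $g(v\mid S)=g(S+v)-g(S)$. Throughout,
$$\beta=\frac1{800}\sqrt{\frac{k-d+1}{k}},\qquad U=\min_{i\in[d]}\max_{v\in V}f_i(v).$$
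By subadditivity, $F(OPT)\le kU$.

**Differential Privacy:** Two datasets are neighbors if they differ in one tuple. An algorithm is $\varepsilon$-DP if passing to a neighbor changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. A quantity has sensitivity $\Delta$ if it changes by at most $\Delta$ between neighbors. We assume this of $f_i(S)$ for all $i$ and all $|S|\le k$. Privacy parameters add under adaptive composition [14].

**Laplace Mechanism [14]:** Adding Laplace noise of scale $s$ to a quantity of sensitivity $\Delta$ is $(\Delta/s)$-DP. The noise has magnitude at least $st$ with probability $e^{-t}$.

**Exponential Mechanism [13]:** Fix a failure probability $\eta\in(0,1/2)$ and let $\Lambda=\ln(600n^5/\eta)$. Given a tolerance $\zeta>0$ and a list of options with scores of sensitivity at most $2\Delta$, the procedure Sel returns an option with probability proportional to $\exp(\Lambda\cdot\text{score}/\zeta)$. This is $(4\Delta\Lambda/\zeta)$-DP. A call is *accurate* if the returned score is within $\zeta$ of the maximum. With $Q$ options, a call is accurate with probability at least $1-Qe^{-\Lambda}$.

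## 4 Algorithms

We first describe a procedure that tries to raise every objective to a given level, and then search over levels.

### 4.1 The Reach Procedure

**Algorithm Description:** Suppose the target is a $\beta$ fraction of the optimum. An objective that one element can satisfy costs one unit of budget. To satisfy the other objectives, we must imitate about a $\beta$ fraction of $OPT$.

Let $j$ be the number of objectives that $OPT$ serves only through light elements. All but about $k-d+j$ elements of $OPT$ satisfy some objective on their own, so imitating them costs nothing extra. Imitating the rest is affordable if $\beta j\lesssim k-d+1$. If instead $j\gtrsim\beta k$, the light elements carry too much value for it to be spread over $d$ objectives while staying below the target. Many objectives are then satisfied as a side effect, which frees budget. The two cases meet when $\beta^2k\approx k-d+1$.

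For a level $\lambda>0$, put
$$c=\lambda/\beta\ge800\lambda,\qquad \zeta=\lambda/(12k).$$
All calls to Sel in this subsection have tolerance $\zeta$. The call $\mathrm{Test}(x)$ runs Sel on the options *yes*, with score $x$, and *no*, with score $2\lambda$. For an accurate call, *yes* implies $x\ge2\lambda-\zeta$, and *no* implies $x<3\lambda$.

> **Algorithm 1: Reach$(\lambda)$**
>
> 1. Set $S=\emptyset$ and $A=[d]$. Call Sel on the option *stop*, with score $2\lambda$, and the triples $(v,i,j)$ with $v\in V$ and $i<j$ in $A$, with scores $\min\{f_i(v),f_j(v)\}$. If a triple is returned, insert $v$ into $S$, delete $i$ and $j$ from $A$, and call Sel again in the same way. Let $p$ be the number of triples returned.
> 2. Let $H$ consist of the $i\in A$ for which $\mathrm{Test}(\max_vf_i(v))$ says *yes*. Let $L=A\setminus H$ and $b=k-p-|H|$. If $L=\emptyset$, return nothing.
> 3. Starting from three copies of $S$, run Share, Sweep in increasing order, and Sweep in decreasing order. Return the three resulting sets.

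The branches use $\mu=(18\lambda)^2/b$, $\kappa=\mu/(6\lambda)=54\lambda/b$, and the functions
$$\Gamma(S)=\max_{t<\min_{i\in L}f_i(S)}\Big\{t-\sum_{i\in L}\frac{\mu}{f_i(S)-t}\Big\},\qquad W(S)=\sum_{i\in H}\min\{f_i(S),6\lambda\}.$$

> **Algorithm 2: Share**
>
> 1. Set $P=H$.
> 2. While $\mathrm{Test}(\Gamma(S))$ says *no*, call Sel on the following options:
>    - *plain* options $v\in V$, with scores $\Gamma(v\mid S)-\kappa$;
>    - *shared* options $(v,i)\in V\times P$, with scores $\min\{\Gamma(v\mid S)-\frac{c}{5k},\ f_i(v)-3\lambda\}$.
>
>    Insert the selected $v$. If the option was shared, delete $i$ from $P$.
> 3. For each $i\in P$, insert an element selected with scores $f_i(v)$.

> **Algorithm 3: Sweep**
>
> 1. Repeat $r=\lceil60\beta k\rceil$ times: insert an element selected with scores $W(S+v)/(12k)$.
> 2. For each $i\in H$ in the given order: if $\mathrm{Test}(f_i(S))$ says *no*, insert an element selected with scores $\min\{f_i(v),3\lambda\}+W(S+v)/(12k)$.
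> 3. Until $k$ insertions have been made, insert an element selected with scores $\Gamma(S+v)$.

Each branch counts its insertions, including the first $p$ and any repeated elements. A branch that is about to select a $(k+1)$-th element stops instead. We call this rule the *cap*. It ensures that every set evaluated or returned has at most $k$ elements.

**Theoretical Analysis:** For the rest of this subsection, assume that all calls are accurate and that
$$U<\lambda\le\beta F(OPT).\tag{1}$$
Then $f_i(OPT)\ge c$ for every $i$. Also $\lambda\le\beta kU<\beta k\lambda$, so $\beta k>1$. An objective attaining $U$ is never deleted from $A$ and fails its test, so $L\ne\emptyset$. Since $d=2p+|H|+|L|$, we have $b=(k-d)+p+|L|$, and hence
$$\max\{p,\ |L|,\ k-d+1\}\le b\le k.\tag{2}$$

The $2p$ deleted objectives already have value at least $2\lambda-\zeta\ge\lambda$, so only $H$ and $L$ remain to be served.

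Call $v$ *heavy* for $i$ if $f_i(v)\ge3\lambda$. No element is heavy for an objective in $L$. Because Step 1 of Reach ended with *stop*, no element is heavy for two objectives in $H$.

Let $J$ be the set of objectives in $H$ for which $OPT$ contains no heavy element. For each $i\in H\setminus J$, fix a heavy element $o_i\in OPT$. These elements are distinct, so
$$\big|OPT\setminus\{o_i:i\in H\setminus J\}\big|\ \le\ k-|H|+|J|\ =\ b+p+|J|\ \le\ 2b+|J|.\tag{3}$$
The set $J$ is used only in the analysis. We start with the properties of the soft minimum $\Gamma$.

**Lemma 1.** *The function $\Gamma$ is monotone, has sensitivity $\Delta$, and satisfies $-36\lambda\le\Gamma(S)<\min_{i\in L}f_i(S)$. If $\Gamma(S)\le3\lambda$ and $\Gamma(v\mid S)<\kappa$ for all $v\in V$, then*
$$\sum_{o\in OPT}\Gamma(o\mid S)\ge 0.4\,c.$$

*Proof.* As a function of the vector $(f_i(S))_{i\in L}$, $\Gamma$ is nondecreasing in each coordinate, and adding a constant to all coordinates adds that constant to $\Gamma$. This proves monotonicity and the sensitivity bound for any fixed $L\neq\emptyset$ and $\mu>0$, without using (1) or accuracy. The upper bound is immediate. The lower bound follows from $\Gamma(\emptyset)=-2\sqrt{\mu|L|}$ and $|L|\le b$.

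The expression defining $\Gamma(S)$ is strictly concave in $t$ and tends to $-\infty$ at both ends of its domain. Let $t$ be its maximizer, and put $z_i=f_i(S)-t>0$ and $w_i=\mu/z_i^2$. Stationarity gives $\sum_{i\in L}w_i=1$.

Fix $v$ and let $a_i=f_i(v\mid S)$, so that $a_i<3\lambda$. Using the same $t$ for $S+v$ gives
$$\Gamma(v\mid S)\ge\sum_{i\in L}\frac{\mu a_i}{z_i(z_i+a_i)}.$$
If $a_i\ge z_i$ for some $i$, then that term alone is at least $\mu/(2z_i)>\mu/(6\lambda)=\kappa$, contrary to the hypothesis. Hence $a_i<z_i$ for all $i$, and $\Gamma(v\mid S)\ge\frac12\sum_iw_ia_i$. By submodularity and monotonicity, $\sum_{o\in OPT}f_i(o\mid S)\ge c-f_i(S)$. Therefore
$$\sum_{o\in OPT}\Gamma(o\mid S)\ge\frac12\Big(c-\sum_{i\in L}w_if_i(S)\Big).$$
By the Cauchy–Schwarz inequality, $\sum_i\mu/z_i=\sqrt\mu\sum_i\sqrt{w_i}\le\sqrt{\mu|L|}\le18\lambda$. Thus
$$\sum_iw_if_i(S)=t+\sum_i\frac\mu{z_i}=\Gamma(S)+2\sum_i\frac\mu{z_i}\le39\lambda.$$
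The claim follows because $c\ge800\lambda$. ∎

The next two lemmas treat small and large $J$.

**Lemma 2.** *If $|J|\le500\beta k$, then Share returns a set $S$ with $F(S)\ge\lambda$.*

*Proof.* We show by induction that every iteration of Step 2 has an option with nonnegative score.

Suppose this holds for all earlier iterations, so that each of them selected an option with score at least $-\zeta$. Each earlier plain step then raised $\Gamma$ by at least $\kappa-\zeta\ge53\lambda/b$. Each earlier shared step raised it by at least $c/(5k)-\zeta\ge0.195\,c/k$. The current test said *no*, so $\Gamma(S)<3\lambda$, and the total increase is less than $39\lambda$. Consequently,
$$\text{fewer than $b$ plain steps and fewer than $200\beta k$ shared steps have occurred.}\tag{4}$$

If some $v$ has $\Gamma(v\mid S)\ge\kappa$, its plain option has nonnegative score. Otherwise, let $R=OPT\setminus\{o_i:i\in P\setminus J\}$. By (3) and (4), $|R|\le2b+700\beta k$. Using $b\ge k-d+1$ and the definition of $\beta$, we obtain
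$$\sum_{o\in R}\Gamma(o\mid S)\le|R|\kappa\le c\Big(108\beta+37800\,\frac{\beta^2k}{b}\Big)\le c\Big(\frac{108}{800}+\frac{37800}{800^2}\Big)<0.2\,c.$$
By Lemma 1, the at most $k$ elements $o_i$ with $i\in P\setminus J$ have total gain greater than $0.2\,c$. One of them therefore has $\Gamma(o_i\mid S)\ge c/(5k)$. It is heavy for $i$, so the option $(o_i,i)$ has nonnegative score. This completes the induction.

By (4), there are at most $b$ plain steps in total. Shared steps and Step 3 together make one insertion per objective in $H$. The branch thus needs at most $p+b+|H|=k$ insertions, and the cap never interrupts it.

When the loop ends, every $i\in L$ has $f_i(S)>\Gamma(S)\ge2\lambda-\zeta$. An objective served by a shared step has value at least $3\lambda-\zeta$. One served in Step 3 has value at least $2\lambda-2\zeta$. All these values are at least $\lambda$. ∎

**Lemma 3.** *If $|J|>500\beta k$, then one of the two runs of Sweep returns a set $S$ with $F(S)\ge\lambda$.*

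*Proof.* Given an order and $j\in J$, let $O_j$ be obtained from $OPT$ by removing the elements $o_i$ for which $i$ comes after $j$. Since the $o_i$ are distinct, the sets $O_j$ for the two orders together cover $OPT$. By subadditivity, one of the orders satisfies
$$\sum_{j\in J}\min\{f_j(O_j),c\}\ge c|J|/2.\tag{5}$$
Fix this order. We analyze Steps 1 and 2 without the cap, answering any additional calls accurately. We will find that they make fewer than $k$ insertions, so the cap has no effect on them.

The function $W$ is monotone and submodular, with $0\le W\le6\lambda k$. An error of $\zeta$ in a score corresponds to an error of $12k\zeta=\lambda$ in $W$. Let $S_0$ be the set after Step 1. For any $v$, each of the $r$ insertions raised $W$ by at least $W(v\mid S_0)-\lambda$. Hence
$$W(v\mid S_0)\le6\lambda k/r+\lambda\le c/10+\lambda\qquad\text{for all }v\in V.\tag{6}$$

For $i\in H$, let $S_i$ be the current set when the turn of $i$ begins. Let $K\subseteq H$ be the set of objectives whose test in Step 2 says *yes*. These objectives have value at least $\lambda$ and use no insertion.

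For $i\in H\setminus K$, let $v_i$ be the inserted element. Since $i\in H$, some option has score at least $2\lambda-\zeta$. The second term of any score is at most $\lambda/2$, so $f_i(v_i)\ge\frac32\lambda-2\zeta\ge\lambda$. Thus Step 2 serves all of $H$.

We next show that $K$ is large. Let $I=H\setminus(J\cup K)$. For $i\in I$, the first term of the score of $o_i$ has its largest possible value, $3\lambda$. Comparing $v_i$ with $o_i$ gives $W(v_i\mid S_i)\ge W(o_i\mid S_i)-\lambda$. The gains of the inserted elements sum to at most $6\lambda k$, so
$$\sum_{i\in I}W(o_i\mid S_i)\le7\lambda k.\tag{7}$$

For $o\in OPT$, put $S(o)=S_i$ if $o=o_i$ with $i\in I$, and put $S(o)=S_0$ otherwise. By (3), the second case covers at most $2b+|J|+|K|$ elements, and it trivially covers at most $k$. Combining (6) and (7) yields
$$\sum_{o\in OPT}W(o\mid S(o))\le8\lambda k+\frac c{10}\big(2b+|J|+|K|\big).\tag{8}$$

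Now take $j\in J\setminus K$. Its test said *no*, so $f_j(S_j)<3\lambda$. Every $o\in O_j$ satisfies $S(o)\subseteq S_j$, and therefore
$$f_j(O_j)-3\lambda\le\sum_{o\in O_j}f_j(o\mid S_j)\le\sum_{o\in O_j}f_j(o\mid S(o)).$$
No such $o$ is heavy for $j$, so $f_j(S(o)+o)<6\lambda$. The truncation in $W$ is therefore inactive, and $f_j(o\mid S(o))$ is exactly the contribution of $j$ to $W(o\mid S(o))$. Summing over $j\in J\setminus K$ and applying (5) and (8) gives
$$\frac{c|J|}2-c|K|-3\lambda k\le8\lambda k+\frac c{10}\big(2b+|J|+|K|\big).$$
Since $\lambda=\beta c$, this rearranges to $11|K|\ge4|J|-2b-110\beta k$. Hence $|K|\ge171\beta k-b/5$. Because $\beta k>1$, we have $r\le61\beta k$. The number of insertions left for Step 3 is thus
$$b'=k-p-r-(|H|-|K|)=b+|K|-r\ \ge\ 0.8\,b+110\beta k.$$

While $\Gamma(S)<\lambda$, Lemma 1 provides an element with gain at least $\min\{\kappa,0.4\,c/k\}$. Each insertion in Step 3 then raises $\Gamma$ by at least $\min\{53\lambda/b,\ 0.39\,c/k\}$. In total, $b'$ such increases exceed $42\lambda$. Since $\Gamma$ starts at $-36\lambda$ or above, it reaches $\lambda$, and so does every objective in $L$. ∎

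### 4.2 The DP-MultiSweep Algorithm

**Algorithm Description:** The main algorithm tries geometrically increasing levels. Higher levels tolerate more noise, so their privacy costs form a geometric series. Let $\xi=2200\,k^2\Delta\Lambda/\varepsilon$.

> **Algorithm 4: DP-MultiSweep**
>
> 1. For each $i\in[d]$, select an element with scores $f_i(v)$ and tolerance $\xi$. These elements form the candidate $S_{\rm base}$.
> 2. Let $\widetilde U=U+\mathrm{Lap}(\xi/\Lambda)$ and $\lambda_0=\max\{\widetilde U,0\}+\xi$.
> 3. For $j=0,\dots,\lceil\log_{5/4}k\rceil$, add the outputs of Reach$((5/4)^j\lambda_0)$ to the candidates.
> 4. Return a candidate selected with scores $F(S)$ and tolerance $\xi$.

**Theoretical Analysis:** Lemmas 2 and 3 give the following guarantee.

**Theorem 1.** *Let $d\le k$, and let $f_1,\dots,f_d$ be normalized monotone submodular functions of sensitivity $\Delta$. DP-MultiSweep is $\varepsilon$-DP and always returns at most $k$ elements. With probability at least $1-\eta$, its output satisfies*
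$$F(S)\ge\frac1{1000}\sqrt{\frac{k-d+1}k}\,F(OPT)-4\xi,\qquad\text{where }\ \xi=O\Big(\frac{k^2\Delta}\varepsilon\log\frac n\eta\Big).$$

*Proof.* We first prove privacy. The data are accessed only through Sel and one Laplace call. Given the earlier outputs, all option lists and parameters are fixed. Every score then has sensitivity at most $2\Delta$, by inspection and Lemma 1, and $U$ has sensitivity $\Delta$.

On every execution, Reach makes at most $k+1$ calls in its first two steps, $2k+1$ in Share, and $2k$ in each Sweep. This is at most $9k$ calls, with total privacy cost at most $432k^2\Delta\Lambda/\lambda$. Since $\lambda_0\ge\xi$, all levels together cost at most $2160k^2\Delta\Lambda/\xi$. Steps 1, 2 and 4 of Algorithm 4 cost $(4d+5)\Delta\Lambda/\xi\le9k^2\Delta\Lambda/\xi$. The sum is at most $\varepsilon$.

We turn to utility. There are at most $4k$ levels, and hence at most $40n^2$ noisy calls. Each selection has at most $13n^3$ options. With probability at least $1-520n^5e^{-\Lambda}\ge1-\eta$, all selections are accurate and $|\widetilde U-U|<\xi$. In that event, $U<\lambda_0\le U+2\xi$.

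If $\beta F(OPT)<\lambda_0$, then
$$F(S_{\rm base})\ge U-\xi\ge\lambda_0-3\xi>\beta F(OPT)-3\xi.$$
Otherwise $\lambda_0\le\beta F(OPT)\le kU<k\lambda_0$, so some level $\lambda$ satisfies $\frac45\beta F(OPT)<\lambda\le\beta F(OPT)$. This level satisfies (1). By Lemma 2 or Lemma 3, one of its candidates has value at least $\lambda$.

In both cases some candidate has value at least $\frac45\beta F(OPT)-3\xi$. Step 4 loses at most $\xi$ more. ∎

The algorithm makes $O(k\log k)$ calls, each using $O(nd)$ function values. It therefore uses $O(ndk\log k)$ value queries and polynomial time. Evaluating $\Gamma$ is a one-dimensional concave maximization, which we have treated as exact. Computing it by bisection to within $\min\{\Delta,\zeta\}/8$, and halving the tolerance passed to Sel, changes only the constant in $\xi$.

Without privacy, replace Sel by maximization and take $\lambda_0=\frac54U$. (If $U=0$, then $F(OPT)=0$.) The same proof gives a deterministic algorithm with the same factor and no additive error.

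## 5 Hardness of Approximation

We now show that the square root cannot be improved.

**Label Cover:** An instance consists of a bipartite graph $(\mathcal X,\mathcal Y,E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{xy}:\Sigma\to\Sigma'$ for each edge. A labeling $\ell$ satisfies the edge $xy$ if $\pi_{xy}(\ell_x)=\ell_y$. The value of the instance is the largest fraction of edges that one labeling satisfies.

We use the following consequence of the PCP theorem [20] and parallel repetition [19], in the regular form of [18]. *There is a constant $\theta>0$ such that, given a 3-CNF formula $\varphi$ and an integer $t\ge1$, one can construct in time $|\varphi|^{O(t)}$ a biregular instance with alphabets of size $2^{O(t)}$. Its value is $1$ if $\varphi$ is satisfiable and at most $2^{-\theta t}$ otherwise.*

**Reduction:** A consistent labeling will concentrate value on a few objectives and thereby free some budget. An inconsistent one will spread the same value too thinly to free any significant amount.

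Fix an integer $q\ge4$ and a pairwise independent family $\mathcal H$ of maps $\Sigma'\to[q]$. Let $N=4q^2|\mathcal X||\mathcal Y||\mathcal H|$. Replace every vertex of $\mathcal X$ by equally many identical copies, so that $|\mathcal X|=N$. This preserves biregularity and the value.

A *bucket* is a triple $u=(y,h,z)\in\mathcal Y\times\mathcal H\times[q]$. Repeat all triples equally often, so that there are $N$ buckets. The ground set consists of the label elements $(x,\ell)\in\mathcal X\times\Sigma$, one element $e_u$ for each bucket, and a set $Z$ of $N/q$ further elements. For $u=(y,h,z)$, define
$$\mathrm{load}_u(S)=\frac{|\{(x,\ell)\in S:\ xy\in E,\ h(\pi_{xy}(\ell))=z\}|}{\deg y}.$$
There is one objective for each $x\in\mathcal X$, one for each bucket, and one more:
$$f_x(S)=|S\cap(\{x\}\times\Sigma)|,\qquad f_u(S)=\mathbf 1[e_u\in S]+\mathrm{load}_u(S),\qquad f_0(S)=\frac qN|S\cap Z|.$$
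All $d=2N+1$ objectives are additive. Set $k=2N+\frac{5N}{2q^2}$. Then $q^2(k-d)=\frac52N-q^2\ge\frac94N\ge k$, so $d\le(1-q^{-2})k$.

**Lemma 4.** *If the Label Cover instance has value $1$, then $F(OPT)\ge1$. If it has value at most $1/(4q^3)$, then $F(OPT)<3/q$.*

*Proof.* Suppose $\ell$ satisfies all edges, and take the $N$ elements $(x,\ell_x)$. The $N/q$ buckets with $z=h(\ell_y)$ have load $1$. Add $e_u$ for each other bucket, and add all of $Z$. The resulting set has size $2N\le k$, and every objective has value at least $1$.

Now let the value be at most $1/(4q^3)$, and suppose $F(S)\ge3/q$. We show that $|S|>k$. Since $f_x(S)>0$, we can choose one element $(x,\ell_x)\in S$ for every $x$. Let $S_1$ consist of these $N$ elements, and let $S_2$ consist of the remaining label elements of $S$.

Let $\nu_y$ be the distribution of $\pi_{xy}(\ell_x)$ for a uniformly random neighbor $x$ of $y$. Giving each $y$ its most likely label satisfies an $\mathbb E_y\|\nu_y\|_\infty$ fraction of the edges. Hence
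$$\mathbb E_y\|\nu_y\|_2^2\le\mathbb E_y\|\nu_y\|_\infty\le\frac1{4q^3}.$$
For fixed $y$ and $z$ and a random $h\in\mathcal H$, the quantity $\mathrm{load}_u(S_1)=\sum_{a\in\Sigma'}\nu_y(a)\mathbf 1[h(a)=z]$ has mean $1/q$ and variance at most $\|\nu_y\|_2^2/q$. By Chebyshev's inequality, it is at least $2/q$ with probability at most $q\|\nu_y\|_2^2$. So at most $N/(4q^2)$ buckets have $\mathrm{load}_u(S_1)\ge2/q$.

By biregularity, a single label element contributes a total load of
$$N\cdot\frac{\deg x}{|\mathcal Y|\deg y}\cdot\frac1q=\frac1q$$
over all buckets. So at most $|S_2|$ buckets have $\mathrm{load}_u(S_2)\ge1/q$.

Every other bucket has load below $3/q$, which forces $e_u\in S$. Finally, $f_0(S)\ge3/q$ forces $|S\cap Z|\ge3N/q^2$. Altogether,
$$|S|\ge N+|S_2|+\Big(N-\frac N{4q^2}-|S_2|\Big)+\frac{3N}{q^2}=2N+\frac{11N}{4q^2}>k.\qquad∎$$

**Theorem 2.** *The following hold even for additive objectives.*

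1. *Fix $\sigma\in(0,1/16]$. Unless P = NP, no polynomial-time algorithm achieves the factor $4\sqrt\sigma$ on instances with $d\le(1-\sigma)k$.*
2. *Unless NP = RP, the same is true of randomized algorithms that succeed with probability at least $1/2$ on coverage instances with $\Delta=1$, even if they are allowed an additive error polynomial in $n$ and $\log m$.*
3. *On instances with $d=k$, no constant factor is achievable in polynomial time unless P = NP. For fixed $\gamma\in(0,1)$, neither is the factor $2^{-(\log k)^{1-\gamma}}$, unless NP has quasi-polynomial-time algorithms.*

*Proof.* For the first claim, take $q=\lfloor\sigma^{-1/2}\rfloor\ge4$. Then $q^{-2}\ge\sigma$ and $3/q\le3.75\sqrt\sigma$. Choose a constant $t$ with $2^{-\theta t}\le1/(4q^3)$, and let $\mathcal H$ be the family of all maps. The reduction takes polynomial time. By Lemma 4, an algorithm with factor $4\sqrt\sigma$ finds a set of value at least $3/q$ exactly when $\varphi$ is satisfiable.

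For the second claim, multiply all objectives by a multiple $M$ of $N\deg y$. For each objective $i$ and element $v$, create $Mf_i(v)$ tuples that count toward objective $i$ and are covered only by $v$. This is a coverage instance with $\Delta=1$ and $m\le M\cdot\mathrm{poly}(n)$. For a sufficiently large $M=\mathrm{poly}(n)$, the additive error is below $M\sqrt\sigma/4$, so the same test applies. Its error is one-sided, because the returned set can be evaluated.

For the third claim, add copies of $f_0$ until $d=k$. Since $q$ may be any constant, no constant factor is achievable. For the stronger bound, fix $C>1/\gamma$ and take $t=\lceil\log^C|\varphi|\rceil$. Let $q$ be the largest power of two with $4q^3\le2^{\theta t}$. Truncated affine maps over a field of characteristic two give a pairwise independent family of size $2^{O(t)}$. The reduction then takes quasi-polynomial time, with $\log k=O(t^{1+1/C})$ and $\log q=\Omega(t)$. Thus $2^{-(\log k)^{1-\gamma}}\ge3/q$ for all large $|\varphi|$, and Lemma 4 applies. ∎

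## 6 Conclusion

For every fixed $\sigma\in(0,1)$, the best polynomial-time approximation factor for MOSM with $d\le(1-\sigma)k$ lies between $\sqrt\sigma/1000$ and $4\sqrt\sigma$, assuming P ≠ NP. The lower end is attained under pure differential privacy. In particular, a constant factor is possible for $d\le\rho k$ exactly when $\rho<1$.

Two questions remain. At $d=k$, our algorithm has factor $\Omega(k^{-1/2})$, while our hardness result excludes only $2^{-(\log k)^{1-\gamma}}$, so the optimal factor at that endpoint is undetermined. We also do not claim that the additive term of Theorem 1 is optimal.
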